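# Exact Topology Learning of Linear Dynamical Systems with Latent Nodes without Sparsity, Incoherence or Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we reconstruct the topology of a partially observed network of linear dynamical systems from the imaginary part of its inverse power spectral density matrix (IPSDM) at one frequency. Veedu, Doddi and Salapaka do this when the observed subnetwork is sparse, the latent component of the IPSDM is incoherent, and the hidden nodes are at least five hops apart. We replace these three requirements by a weaker, purely graphical condition. The observed subnetwork may be dense, and hidden nodes may be adjacent or share children. In the basic case four children per hidden node suffice, whereas the earlier guarantee forces more than $144d^2$ neighbors, where $d$ is the largest degree in the observed subnetwork. The method tests $4\times4$ Pfaffians, runs in polynomial time, and is exact for almost all parameter values. Pairs of indistinguishable networks show that its requirement on the number of children is sharp in the basic case, and sharp up to an additive constant in general.

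## I. Introduction

Power grids, thermal systems and consensus protocols are commonly modeled as networks of dynamically coupled agents. Such systems can rarely be perturbed at will, so their interconnections must be inferred from passive measurements. Usually some agents are not measured, and even their number is unknown.

Under full observation, the support of the IPSDM gives the moral graph [2]. For many physical systems, phase information removes its spurious edges [3]. With hidden nodes, exact reconstruction is known for bi-directed trees whose hidden nodes are at least four hops apart [4], [5]. For networks with loops, the standard tool is the sparse plus low-rank decomposition of [6], which was applied to autoregressive models in [7].

The closest work is that of Veedu, Doddi and Salapaka [1], whose approach was carried over to correlated noise in [8]. They split the imaginary part of the observed IPSDM into a sparse matrix $\mathbf S$ and a low-rank matrix $\mathbf L$, and read the topology from the two supports. Their guarantee requires hidden nodes at least five hops apart, together with

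$$d\cdot inc(\mathbf L)<1/12. \tag{1}$$

Here $d$ is the largest number of nonzero entries in a row of $\mathbf S$, and $inc(\mathbf L)$ is the largest norm of the projection of a coordinate vector onto the range of $\mathbf L$. We show that (1) forces each hidden node to have more than $144d^2$ neighbors. The sharper decomposition theorem of Hsu, Kakade and Zhang [9] would still force more than $6d$. Both conditions also fail on an open set of parameter values, however many neighbors there are.

Our starting point comes from factor analysis, where vanishing tetrads among four children reveal a latent variable [10], [11]. Dong et al. [12] use rank constraints both to find latent variables and to certify non-adjacency. They obtain a Markov equivalence class for acyclic graphs with no latent variable in a triangle. Other results on loopy graphs assume locally tree-like structure with correlation decay [13], or non-Gaussian noise [14]. We borrow the idea of testing small algebraic constraints. For skew symmetric matrices the appropriate constraint is the classical Plücker relation, and the main task is to control when it holds for a misleading reason.

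The contributions are as follows.

- We recover $\mathbf S$, $\mathbf L$ and the entire topology, including edges between hidden nodes, with no bound on degree, incoherence or distance (Theorem 1).
- We show that this result contains the reconstruction guarantee of [1] (Proposition 2).
- We prove limits on weakening its hypotheses, valid for every method that uses the same data (Theorem 2).

Section II introduces the model and states the main theorem. Section III decomposes the IPSDM, and Section IV reconstructs the topology. Section V gives comparisons, examples and limits. Section VI treats finite data, and Section VII concludes.

*Notations:* We write $j=\sqrt{-1}$, and $\mathbf e_k$ for a coordinate vector. Lines, planes and linear independence are always over $\mathbb R$. For $p,q\in\mathbb C$, let $[p,q]=\Im\{\bar pq\}$, and call $p,q$ *parallel* if $[p,q]=0$. Any three complex numbers satisfy

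$$[q,r]\,p+[r,p]\,q+[p,q]\,r=0. \tag{2}$$

## II. Linear Dynamical Systems

### A. Model and Graphical Representation

Consider the model $\mathbf x(z)=\mathbf H(z)\mathbf x(z)+\mathbf e(z)$, where $\mathbf H$ has zero diagonal. On the unit circle, $\mathbf I-\mathbf H$ is invertible and the noise spectrum $\Phi_e$ is diagonal and positive definite. There are $n$ observed nodes and $n_h$ hidden nodes, with $n_h$ unknown.

The graph has an edge $i\to k$ when $\mathbf H_{ki}\ne0$. Then $i$ is a *parent* of $k$, and $k$ is a *child* of $i$. Directed cycles and bi-directed edges are allowed. The *topology* is the underlying undirected graph, and adjacency refers to it.

Distinct nodes with a common child are *spouses*. The *Markov blanket* of a node consists of its parents, children and spouses. A *strict parent* is a parent that is neither a child nor a spouse. A *strict spouse* is a spouse that is neither a parent nor a child.

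Fix $z\neq\pm1$ on the unit circle. We retain the following property of physical networks, which is Assumption 4 of [1].

**Assumption 1.** In each row of $\mathbf H(z)$, the nonzero entries have the same phase.

Multiplying the rows of $\Phi_e^{-1/2}(\mathbf I-\mathbf H)$ by suitable unimodular constants gives

$$\mathbf K:=\Phi_x^{-1}(z)=\mathbf A^*\mathbf A .$$

Here $A_{kk}\in\mathbb C$, $A_{ki}>0$ if $i\to k$, and all other entries vanish. The parameters of the model are the edge entries and the real and imaginary parts of the diagonal entries. Up to a smooth change of coordinates, these are the gains, row phases and noise powers.

As in [1], our statements hold *almost always*, that is, outside a Lebesgue null set of parameters. Specifically, in Lemmas 1–6, Propositions 1–2 and Theorem 1 we take the parameters to be algebraically independent over $\mathbb Q$. A rational equation with rational coefficients that holds at $\mathbf A$ then holds identically, so it may be differentiated or specialized.

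### B. Structure of the IPSDM with Latent Nodes

Let $\mathbf\Lambda$ be the hidden block of $\mathbf K$, and let $\mathbf G=\mathbf\Lambda^{-1}$. For an observed node $x$, put

$$\mathbf u_x=(K_{hx})_{h\text{ hidden}}\in\mathbb C^{n_h},\qquad \boldsymbol\xi_x=\mathbf G\mathbf u_x .$$

Our data is $\mathbf C=\Im\{\Phi_{oo}^{-1}(z)\}$, where $\Phi_{oo}$ is the spectrum of the observed nodes. The Schur complement formula gives

$$\mathbf C=\mathbf S+\mathbf L,\qquad S_{xy}=\Im\{K_{xy}\},\qquad L_{xy}=-\Im\{\mathbf u_x^*\mathbf G\mathbf u_y\}. \tag{3}$$

Under Assumption 1, these are the imaginary parts of the two components in [1]. For distinct nodes $x,y$,

$$K_{xy}=\bar A_{xx}A_{xy}+A_{yx}A_{yy}+\sum_{k\ne x,y}A_{kx}A_{ky}. \tag{4}$$

In particular, $A_{xx}$ affects only row and column $x$ of $\mathbf K$. Let $M_h$ be the set of observed nodes in the Markov blanket of a hidden node $h$.

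**Lemma 1.** Under Assumption 1, the following hold.

(a) For distinct nodes, $K_{xy}\ne0$ if and only if $x$ is in the Markov blanket of $y$. Also, $\Im\{K_{xy}\}\ne0$ if and only if $x,y$ are adjacent.

(b) Adjacent observed nodes satisfy $C_{xy}\ne0$.

(c) Let $a$ be an observed child of $h$, and let $\zeta\ne0$ be a rational function of the parameters that does not involve $A_{aa}$. Then $[K_{ha},\zeta]\ne0$.

(d) For distinct $x,y\in M_h$, the numbers $K_{hx},K_{hy}$ are parallel if and only if $x,y$ are both strict parents or both strict spouses of $h$.

*Proof:* See Appendix A. Parts (a) and (d) are essentially in [1]–[3]. ∎

### C. Assumptions on the Latent Nodes and Main Result

Join two hidden nodes when one is in the Markov blanket of the other. The resulting connected components are called *clusters*, and distinct nodes of one cluster are *linked*. Both $\mathbf\Lambda$ and $\mathbf G$ are block diagonal over the clusters.

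**Definition 1.** Let $h$ be a hidden node.

- An observed node is *private* to $h$ if it lies in $M_h$ and in no other $M_g$.
- A node *avoids* a set $X$ if it is neither in $X$ nor adjacent to a node of $X$.
- Let $a$ be an observed child of $h$. An observed parent of $a$ is *mixed* if it is a parent but not a child of $h$, or if it lies in $M_g$ for some $g$ linked to $h$.
- The *core* of $h$ is $M_h$ with the strict parents and strict spouses of $h$ removed.

**Assumption 2.** For a given integer $\tau\ge0$, every hidden node $h$ satisfies the following.

(i) Every set of at most three observed nodes is avoided by more than $\tau$ private children of $h$.

(ii) Every observed child of $h$ has at most $\tau$ mixed parents.

(iii) $|M_h\cap M_g|\le\tau+1$ for every $g$ linked to $h$.

The integer $\tau$ is the only tuning parameter, and it takes the place of the penalty factor in [1]. The basic case is $\tau=0$. The next assumption is used only to tell the neighbors of a hidden node from its strict spouses.

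**Assumption 3.** Every hidden node $h$ satisfies the following.

(i) If $h$ has a strict spouse, then it has at least two private strict spouses.

(ii) If $h$ has at least two private strict parents, then one of them has no neighbor in the core of $h$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. Given $\mathbf C$ and $\tau$, Algorithms 1 and 2 below use $O((\tau+1)n^4)$ arithmetic operations and zero tests. Almost always, and up to the naming of the hidden nodes:

(a) they recover $\mathbf S$, $\mathbf L$, $n_h$, the topology among the observed nodes, and the Markov blanket of every hidden node, including its hidden members;

(b) if Assumption 3 also holds, they recover the topology of the entire network.

Assumptions 1 and 2 are in force throughout Sections III and IV.

## III. Exact Decomposition of the IPSDM

### A. Flat Quartets and Non-Adjacency

For four distinct observed nodes, define the Pfaffian

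$$\operatorname{Pf}(a,p,q,r)=C_{ap}C_{qr}+C_{aq}C_{rp}+C_{ar}C_{pq}.$$

Its vanishing does not depend on the order of the nodes. If $x$ is private to $h$ and $y$ is not adjacent to $x$, then (3) gives

$$C_{xy}=-[K_{hx},\xi_y(h)]=-[\xi_x(h),\xi_y(h)]/G_{hh}. \tag{5}$$

By (2), the Pfaffian vanishes whenever the last expression in (5) gives all six of its entries.

**Definition 2.** A set of four observed nodes is *flat* if its six entries of $\mathbf C$ are nonzero and its Pfaffian vanishes. A triple $T$ is *strong* if the vectors $(C_{xc})_{x\in T}$, taken over all $c$ with $T\cup\{c\}$ flat, occupy more than $\tau$ distinct lines through the origin. A pair $\{x,y\}$ is *certified* if $C_{xy}=0$ or the pair lies in a strong triple.

A flat quartet can contain an edge, because $\mathbf S$ and $\mathbf L$ share parameters. To see when this happens, fix an observed node $a$. Let primes denote the quantities obtained after row $a$ of $\mathbf A$ is set to zero, and put

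$$w_x=A_{ax}-\sum_{g\text{ hidden}}A_{ag}\,\xi'_x(g). \tag{6}$$

**Lemma 2.** There is a number $\pi_a>0$ such that $C_{xy}=C'_{xy}+\pi_a[w_x,w_y]$ for all observed $x,y$. If $\{a,i,b,c\}$ is flat and $i\to a$, then

$$C'_{ib}=C'_{ic}=C'_{bc}=0,$$

and $i,b,c$ are pairwise non-adjacent. In particular, no flat quartet contains a triangle.

*Proof:* See Appendix B. ∎

**Lemma 3.** No strong triple contains an edge with a private endpoint.

*Proof:* See Appendix C. ∎

**Lemma 4.** Let $x$ be private to $h$, and let $y\ne x$ be observed.

(a) If $\{x,y\}$ is certified, then $x,y$ are not adjacent.

(b) A triple is strong if it has no edge, its three entries of $\mathbf C$ are nonzero, and two of its nodes are private to $h$.

(c) If $x$ is a child of $h$ and is not adjacent to $y$, then $\{x,y\}$ is certified.

*Proof:* See Appendix D. ∎

Certification therefore decides adjacency correctly at every private child, although we do not yet know which nodes these are.

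### B. Detection of the Latent Nodes

When hidden nodes are linked, a strong triple may combine children of different hidden nodes. The certified pairs allow us to reject such triples.

**Definition 3.** A strong triple $\{p,q,r\}$ is *planar* if $\operatorname{Pf}(y,p,q,r)=0$ for every other node $y$ that is certified with each of $p,q,r$. Join two planar triples when they share two nodes. The connected components are called *families*, and the *members* of a family are the nodes of its triples.

**Lemma 5.** (a) A planar triple $\{p,q,r\}$ has no edge. The vectors $\mathbf u_p,\mathbf u_q,\mathbf u_r$ are pairwise independent, and

$$C_{qr}\mathbf u_p+C_{rp}\mathbf u_q+C_{pq}\mathbf u_r=\mathbf 0. \tag{7}$$

(b) A triple of nodes private to one hidden node is planar if it has no edge and its three entries of $\mathbf C$ are nonzero.

*Proof:* See Appendix E. ∎

It follows that the vectors $\mathbf u_x$ of a family lie in one plane. Choose a *base pair* $p,q$ in one of its triples. Applying (7) repeatedly gives, for every member $x$, real numbers $\alpha_x,\beta_x$ with

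$$\mathbf u_x=\alpha_x\mathbf u_p+\beta_x\mathbf u_q. \tag{8}$$

These numbers are computed from $\mathbf C$ alone. Call the family *wide* if the vectors $(\alpha_x,\beta_x)$ occupy at least $\tau+4$ lines through the origin.

**Lemma 6.** The wide families are in one-to-one correspondence with the hidden nodes. The family of $h$ has plane $\mathbb C\mathbf e_h$. Its members are private to $h$, and they include all private children of $h$.

*Proof:* See Appendix F. ∎

### C. Recovery of the Two Components

> **Algorithm 1: Matrix decomposition**
>
> **Input:** $\mathbf C$, $\tau$.
>
> 1. Compute the certified pairs, the families and the coefficients (8). Keep the wide families, and let $B$ be the set of nodes in their base pairs.
> 2. For each wide family, with base pair $p,q$, and each observed $y$, choose two members other than $y$ that are certified with $y$ and have independent coefficient vectors. Solve their two equations $C_{xy}=\alpha_xL_{py}+\beta_xL_{qy}$ for $L_{py},L_{qy}$.
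> 3. Set $\mathbf N=\mathbf L_{BB}^{-1}$ and $\mathbf c_y=\mathbf N\mathbf L_{By}$.
> 4. Return $L_{xy}=\mathbf c_x^T\mathbf L_{BB}\mathbf c_y$ and $\mathbf S=\mathbf C-\mathbf L$.

**Proposition 1.** Algorithm 1 returns the matrices in (3). The vectors $(\mathbf u_b)_{b\in B}$ form a real basis of $\mathbb C^{n_h}$, and $\mathbf c_y$ is the coordinate vector of $\mathbf u_y$ in this basis.

*Proof:* By Assumption 2(i), at least two private children of $h$ avoid $\{y\}$. Lemmas 1(d), 4(c) and 6 show that they are an admissible choice in Step 2. For any admissible choice, Lemma 4(a) gives $C_{xy}=L_{xy}$, so the equations hold by (8).

The basis claim follows from Lemma 6. The real bilinear form $-\Im\{\mathbf u^*\mathbf G\mathbf v\}$ is nondegenerate, since it is nonzero at $\mathbf v=j\mathbf u\ne\mathbf 0$. Its matrix in this basis is $\mathbf L_{BB}$, which justifies Steps 3 and 4. ∎

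## IV. Exact Topology Reconstruction

Partition $\mathbf c_x$ into blocks $\mathbf c_x^h\in\mathbb R^2$, and $\mathbf N$ into $2\times2$ blocks $\mathbf N^{hg}$, according to the base pairs.

> **Algorithm 2: Topology reconstruction**
>
> **Input:** $\mathbf S$, $\mathbf N$ and the vectors $\mathbf c_x$.
>
> 1. Join observed nodes $x,y$ when $S_{xy}\ne0$.
> 2. Create a hidden node $h$ for each wide family. Its Markov blanket consists of $M_h=\{x:\mathbf c_x^h\ne\mathbf 0\}$ and the nodes $g\neq h$ with $\mathbf N^{hg}\ne\mathbf 0$.
> 3. Partition $M_h$ into classes according to the line spanned by $\mathbf c_x^h$. Mark a class if it has at least two private nodes and each of its private nodes has a neighbor in a singleton class.
> 4. Join $h$ to the unmarked nodes of $M_h$. If a class is marked, choose $\mathbf n_h\ne\mathbf 0$ orthogonal to its line.
> 5. Join distinct $h,g$ when $\mathbf N^{hg}\ne\mathbf 0$, unless both have a marked class and $\mathbf n_h^T\mathbf N^{hg}\mathbf n_g=0$.

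*Proof of Theorem 1:* (a) Lemma 6 gives $n_h$. Proposition 1 and Lemma 1(a) give $\mathbf S$, $\mathbf L$ and the observed topology. The block $\mathbf c_x^h$ is the coordinate vector of $K_{hx}$ in a real basis of $\mathbb C$, so $M_h$ is correct.

For $\boldsymbol\eta\in\mathbb C^{n_h}$, let $\mathbf f(\boldsymbol\eta)=(-\Im\{\mathbf u_b^*\boldsymbol\eta\})_{b\in B}$. This map sends $\mathbb C\mathbf e_h$ bijectively onto the vectors supported on block $h$. If $\mathbf c$ is the coordinate vector of $\mathbf u$, then

$$\mathbf c^T\mathbf f(\boldsymbol\eta)=-\Im\{\mathbf u^*\boldsymbol\eta\},\qquad \mathbf L_{BB}\mathbf c=\mathbf f(\mathbf G\mathbf u).$$

Hence $\mathbf N\mathbf f(\boldsymbol\eta)$ is the coordinate vector of $\mathbf\Lambda\boldsymbol\eta$, and

$$\mathbf f(\boldsymbol\theta)^T\mathbf N\,\mathbf f(\boldsymbol\eta)=\Im\{\boldsymbol\theta^*\mathbf\Lambda\boldsymbol\eta\}. \tag{9}$$

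Taking $\boldsymbol\theta\in\mathbb C\mathbf e_h$ and $\boldsymbol\eta\in\mathbb C\mathbf e_g$ shows that $\mathbf N^{hg}\ne\mathbf 0$ exactly when $K_{hg}\ne0$. This proves (a).

(b) By Lemma 1(d), the classes are the observed strict parents, the observed strict spouses, and the individual core nodes. By Assumption 3(i), the strict spouses never form a singleton class.

A private strict spouse of $h$ shares a child with $h$. That child is observed, since otherwise the spouse would not be private. It is therefore a core node, so the spouse class is marked whenever $h$ has a strict spouse.

If the parent class has two private nodes, the singleton classes are exactly the core nodes. Assumption 3(ii) then leaves that class unmarked. Thus Step 4 is correct, and $h$ has a marked class if and only if it has a strict spouse.

For a private strict spouse $s$ of $h$, the number $K_{hs}$ is real, so $\mathbf c_s^T\mathbf f(\mathbf e_h)=0$. Hence $\mathbf n_h$ is a nonzero multiple of block $h$ of $\mathbf f(\mathbf e_h)$. By (9), $\mathbf n_h^T\mathbf N^{hg}\mathbf n_g$ is a nonzero multiple of $\Im\{K_{hg}\}$. By Lemma 1(a), Step 5 discards exactly the pairs of hidden strict spouses.

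For the operation count, each of the $O(n^3)$ triples has at most $n$ extensions. Deciding whether the triple is strong requires comparing each extension with at most $\tau+1$ stored lines. The remaining steps fit within the same bound, since $n_h\le n/4$. ∎

## V. Scope and Limits of Identifiability

### A. Comparison with Sparse plus Low-Rank Decomposition

**Proposition 2.** Let Assumption 1 hold, let the observed topology have maximum degree $d\ge1$, and let the hidden nodes be at least five hops apart.

(a) If every hidden node has at least $4d+4$ children, then Assumption 2 holds with $\tau=d$.

(b) Suppose, as in [1], that every hidden node has a child and another neighbor, and that (1) holds. Then every hidden node has more than $144d^2$ neighbors and more than $72d$ children. Assumption 2 then holds for every integer $\tau\in[d,66d]$.

*Proof:* See Appendix G. ∎

For hidden nodes five hops apart, Assumption 3(i) is Assumption 5 of [1]. Assumption 3(ii) is not listed in [1], but Algorithm 3 there relies on a stronger property. When $h$ has two or more strict parents, that algorithm discards every one that has a neighbor in the core. So, for $d\geq1$, Theorem 1 covers every graph that meets the hypotheses of [1] and on which that algorithm is almost always correct.

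**Remark 1.** The recovery theorem of [9] requires $\alpha\beta<1/2$ in its notation. For skew symmetric matrices, $\alpha\ge d$ and $\beta\ge3\,inc(\mathbf L)^2$. Appendix G then gives more than $6d$ neighbors per hidden node.

Moreover, let $\Im\{A_{aa}\}\to\infty$ at one child $a$ of $h$. After normalization, the vector $(\Im\{K_{hx}\})_x$ in the range of $\mathbf L$ tends to $\mathbf e_a$, so $inc(\mathbf L)\to1$. Neither incoherence condition therefore holds almost always.

### B. Examples

*Hidden nodes of degree four.* Take a bi-directed network whose hidden nodes are at least four hops apart, have at least four neighbors, and lie on no cycle of length three or four. All their children are private, no parent is mixed, and no hidden nodes are linked. An observed node equals or is adjacent to at most one child of a given hidden node. Assumption 2 thus holds with $\tau=0$, whatever the degrees of the observed nodes.

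*Arbitrary hidden subnetworks.* Take any directed graph on the hidden nodes. Give each hidden node four new observed children, and give two of these children one new observed parent each. Assumptions 2 and 3 hold with $\tau=0$. Here $n_h=n/6$, and $\mathbf L$ has rank $n/3$.

*Dense observed subnetworks.* Assumption 2 places no restriction on edges between observed nodes that are not children of hidden nodes. Thus $\mathbf S$ may have order $n^2$ nonzero entries.

### C. Non-Identifiable Networks

Call two graphs with different topologies *indistinguishable* if no function of $\mathbf C$ returns the correct topology almost always for both.

**Theorem 2.** Each of the following changes to the hypotheses of Theorem 1(b) admits an indistinguishable pair.

(a) For $\tau=0$, replace "three" by "two" in Assumption 2(i).

(b) For any $\tau\ge3$, replace "more than $\tau$" by "at least $\tau-2$" in Assumption 2(i).

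(c) Omit Assumption 3(ii).

In (a) and (b), even the observed topologies differ.

*Proof:* See Appendix H. ∎

## VI. Reconstruction from Finite Time-Series

**Corollary 1.** Let $\widehat{\mathbf C}_N$ be a skew symmetric estimate of $\mathbf C$ from $N$ samples. Suppose that its entrywise error is at most $\varepsilon_N$ with probability tending to one, where $0<\varepsilon_N\to0$. Run the algorithms on $\widehat{\mathbf C}_N$, treating a tested quantity as zero when its modulus is at most $\sqrt{\varepsilon_N}$. Then, almost always, the graphical conclusions of Theorem 1 hold with probability tending to one.

*Proof:* Resolve all choices by a fixed ordering of the nodes. The run on $\mathbf C$ tests finitely many rational functions, each defined and Lipschitz near $\mathbf C$. Their values change by $O(\varepsilon_N)$. For large $N$, those that vanish at $\mathbf C$ stay below the threshold and the others stay above it. Both runs therefore make the same decisions. ∎

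## VII. Conclusions

A graphical condition on the children of the hidden nodes suffices for exact topology reconstruction from the imaginary part of the IPSDM at one frequency. It replaces the sparsity, incoherence and five-hop requirements of [1], and it allows edges between hidden nodes to be recovered.

Some limitations remain. The algorithms need an admissible $\tau$, and Corollary 1 gives no uniform sample complexity. In a fully bi-directed network, adjacent hidden nodes have no private children, so that case is not covered. When the network is known to be a tree, [4] can also locate hidden nodes of degree below four.

## Appendix

### A. Proof of Lemma 1

Part (a) follows from (4), whose terms are distinct monomials and whose final sum is real.

For (b), set the entries of all edges incident to hidden nodes to zero. Then $\mathbf L=\mathbf 0$, while $S_{xy}$ is unchanged. So $C_{xy}$ is not identically zero.

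For (c), the part of $[K_{ha},\zeta]$ involving $A_{aa}$ is $A_{ah}[A_{aa},\zeta]$, which is not identically zero.

For (d), if $x$ or $y$ is a child of $h$, apply (c). Otherwise, (4) gives $K_{hx}=\bar A_{hh}p_x+q_x$ with $p_x=A_{hx}$ and $q_x$ real, and likewise for $y$. Here $p_x\ne0$ exactly for parents, and $q_x\ne0$ exactly for spouses. We have

$$[K_{hx},K_{hy}]=\Im\{A_{hh}\}\,(p_xq_y-q_xp_y).$$

Since $q_x,q_y$ involve neither $A_{hx}$ nor $A_{hy}$, this vanishes exactly when $p_xq_y=q_xp_y=0$. As $x,y\in M_h$, that means $q_x=q_y=0$ or $p_x=p_y=0$. ∎

### B. Proof of Lemma 2

The matrix $\mathbf\Lambda'$ is positive semidefinite. It is invertible, because its determinant is nonzero when all edge entries are set to zero. Let $\mathbf J$ and $\mathbf J'$ be the Schur complements of $\mathbf K$ and $\mathbf K'$ on the observed nodes. Let $\mathbf r$ be the hidden part of row $a$ of $\mathbf A$, and let $\mathbf w$ be the row vector (6).

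A Schur complement is obtained by minimizing the quadratic form over the hidden coordinates. Shifting those coordinates by the minimizer for $\mathbf K'$ gives, for every $\mathbf v\in\mathbb C^n$,

$$\mathbf v^*\mathbf J\mathbf v=\mathbf v^*\mathbf J'\mathbf v+\min_{\mathbf y}\left(\mathbf y^*\mathbf\Lambda'\mathbf y+|\mathbf w\mathbf v+\mathbf r\mathbf y|^2\right)=\mathbf v^*\mathbf J'\mathbf v+\pi_a|\mathbf w\mathbf v|^2,$$

where $\pi_a=(1+\mathbf r\mathbf G'\mathbf r^*)^{-1}$. This proves the first claim.

Now let $\{a,i,b,c\}$ be flat, with $i\to a$. In the formula just proved, $A_{aa}$ occurs only as a summand of $w_a$. The part of the Pfaffian involving it must vanish, so

$$C_{bc}w_i+C_{ci}w_b+C_{ib}w_c=0 .$$

By (2), this reduces to

$$C'_{bc}w_i+C'_{ci}w_b+C'_{ib}w_c=0 .$$

The parameter $A_{ai}$ occurs here only as a summand of $w_i$. Hence $C'_{bc}=0$, and so $\pi_a[w_b,w_c]=C_{bc}\ne0$. Thus $w_b,w_c$ are independent, and the last display gives $C'_{ci}=C'_{ib}=0$.

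For $x,y\ne a$ we have $S'_{xy}=S_{xy}$. The specialization used for Lemma 1(b) therefore shows that $i,b,c$ are pairwise non-adjacent. Every edge in the quartet thus has $a$ as an endpoint, so there is no triangle. ∎

### C. Proof of Lemma 3

Let $T=\{a,i,b\}$ with $i\to a$, where $a$ or $i$ is private to $h$. Every hidden parent of $a$ has both $a$ and $i$ in its Markov blanket. So $a$ has no hidden parent other than possibly $h$.

Let $T\cup\{c\}$ be flat. By Lemma 2, $w_i,w_b,w_c$ are pairwise non-parallel, so at most one of them is real. By (6), $h\to a$, and for $x\in\{i,b,c\}$,

$$w_x=A_{ax}-A_{ah}\zeta_x,\qquad \zeta_x:=\xi'_x(h).$$

At least two of $\zeta_i,\zeta_b,\zeta_c$ are not real.

*The numbers $\zeta_x$ are parallel.* For distinct $x,y\in\{i,b,c\}$, choose a private child $e$ of $h$ that avoids $\{a,x,y\}$. The parameter $A_{eh}$ does not occur in $S'_{xy}$, $\mathbf u'_x$ or $\mathbf u'_y$. It occurs in $\mathbf\Lambda'$ only through the summand $A_{eh}^2$ of the entry $(h,h)$. Differentiating the identity $C'_{xy}=0$ therefore gives

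$$0=\frac{\partial C'_{xy}}{\partial A_{eh}}=2A_{eh}[\zeta_x,\zeta_y].$$

Thus $\zeta_i,\zeta_b,\zeta_c$ lie on one line $\Gamma\ne\mathbb R$ through the origin. This line does not depend on $c$, because $\zeta_i$ or $\zeta_b$ is nonzero.

*Few directions are available to $w_x$.* Let $x\in\{i,b,c\}$. If $A_{ax}=0$, then $w_x\in\Gamma$. If $\zeta_x=0$, then $w_x\in\mathbb R$. In the remaining case, $x$ is a parent of $a$ and $\zeta_x$ is not real. We claim that $x$ is then mixed.

This holds by definition if $x\in M_g$ for some $g$ linked to $h$. Otherwise $\zeta_x=G'_{hh}K'_{hx}$, since $\mathbf G'$ is block diagonal over the clusters. Then $K'_{hx}$ is not real, so $x$ is adjacent to $h$. If $x$ were a child of $h$, varying $A_{xx}$ would move $\zeta_x$ freely in $\mathbb C$ while fixing the other two numbers. One of those is nonzero, so this contradicts parallelism. Hence $x$ is a parent but not a child of $h$, which proves the claim.

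By Assumption 2(ii), the numbers $w_i,w_b,w_c$ lie on a set of at most $\tau+2$ lines that does not depend on $c$. Two of these lines contain $w_i$ and $w_b$, leaving at most $\tau$ for $w_c$.

Finally, $C_{ic}=\pi_a[w_i,w_c]$ and $C_{bc}=\pi_a[w_b,w_c]$. The vanishing Pfaffian makes $C_{ac}$ a fixed linear combination of these two entries. So $(C_{xc})_{x\in T}$ is a fixed linear image of $w_c$ and occupies at most $\tau$ lines. Hence $T$ is not strong. ∎

### D. Proof of Lemma 4

Part (a) follows from Lemmas 1(b) and 3.

For (b), let $T$ be such a triple, and let $e$ be a private child of $h$ that avoids $T$. Every pair in $T\cup\{e\}$ is non-adjacent and contains a node private to $h$. So (5) applies, and the Pfaffian vanishes.

The numbers $\xi_t(h)$, $t\in T$, are pairwise non-parallel, because the entries of $T$ are nonzero. Lemma 1(c) gives $C_{et}\ne0$, so the quartet is flat. The vector $(C_{te})_{t\in T}$ is a fixed injective linear image of $K_{he}$. There are more than $\tau$ choices of $e$, and by Lemma 1(d) they give distinct lines.

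For (c), we may suppose that $C_{xy}\ne0$, so that $\xi_y(h)\ne0$. Choose a private child $q$ of $h$ that avoids $\{x,y\}$. By (5) and Lemma 1(c), both $C_{qx}$ and $C_{qy}$ are nonzero. By (b), $\{x,y,q\}$ is strong. ∎

### E. Proof of Lemma 5

(a) Let $T=\{p,q,r\}$ be planar. For any hidden node $g$, choose a private child $e$ of $g$ that avoids $T$. By Lemma 4(c), $e$ is certified with all three nodes. Hence, by (5),

$$0=\operatorname{Pf}(e,p,q,r)=-\big[K_{ge},\ C_{qr}\xi_p(g)+C_{rp}\xi_q(g)+C_{pq}\xi_r(g)\big].$$

The second argument does not involve $A_{ee}$, so it vanishes by Lemma 1(c). This holds for every $g$, and $\mathbf G$ is invertible. Thus (7) follows.

Put $\boldsymbol\lambda=(C_{qr},C_{rp},C_{pq})^T$. Its entries are nonzero, because $T$ lies in a flat quartet. Skew symmetry gives $\mathbf C_{TT}\boldsymbol\lambda=\mathbf 0$, and (7) gives $\mathbf L_{TT}\boldsymbol\lambda=\mathbf 0$. Hence $\mathbf S_{TT}\boldsymbol\lambda=\mathbf 0$.

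No row of $\mathbf S_{TT}$ can therefore have exactly one nonzero entry. So $T$ either has no edge or is a triangle, and Lemma 2 excludes the latter. The three entries of $\mathbf L$ on $T$ are thus nonzero, which gives pairwise independence.

(b) The triple is strong by Lemma 4(b). A node $y$ certified with all three of its nodes is adjacent to none of them, by Lemma 4(a). So (5) applies to all six pairs, and the Pfaffian vanishes. ∎

### F. Proof of Lemma 6

*Families with plane $\mathbb C\mathbf e_h$.* Call a pair of nodes private to $h$ *clean* if it is non-adjacent and has a nonzero entry of $\mathbf C$. By Lemma 5, the planar triples with plane $\mathbb C\mathbf e_h$ are exactly those whose three pairs are clean. By (5) and Lemma 1(c), a private child forms a clean pair with every node private to $h$ that it avoids.

Take clean pairs $\{x,y\}$ and $\{x',y'\}$. Choose private children $e,f,k$ of $h$ that avoid, respectively, $\{x,y,x'\}$, $\{x,e,x'\}$ and $\{e,x',y'\}$. The triples

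$$\{x,y,e\},\quad\{x,e,f\},\quad\{e,f,x'\},\quad\{e,x',k\},\quad\{x',y',k\}$$

are planar, and consecutive ones share two nodes. So all planar triples with plane $\mathbb C\mathbf e_h$ belong to one family.

By Assumption 2(i), every private child extends to such a triple. Applying the same assumption to three private children shows that there are at least $\tau+4$ of them. Their lines are distinct by Lemma 1(d), so this family is wide.

*Other families.* Let a family have plane $Y$, and let $\{p,q,r\}$ be one of its triples. We first show that $Y$ is supported on one cluster.

Since $L_{pq}\ne0$ and $\mathbf G$ is block diagonal, the restrictions of $\mathbf u_p,\mathbf u_q$ to some cluster $\mathcal K$ are independent. Write $\mathbf u_r=\alpha\mathbf u_p+\beta\mathbf u_q$, where $\alpha\beta\ne0$ by (7). By Cramer's rule, $\alpha,\beta$ are rational functions of the restrictions of the three vectors to $\mathcal K$. They therefore involve only the rows of $\mathbf A$ indexed by the nodes of $\mathcal K$ and their children.

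Let $g\notin\mathcal K$ be hidden. The rows indexed by $g$ and its children are disjoint from those rows. Doubling their entries in just one of the columns $p,q,r$ doubles exactly one term of the identity

$$K_{gr}=\alpha K_{gp}+\beta K_{gq}.$$

Every term must therefore vanish. So $Y$ is supported on $\mathcal K$.

If $Y$ is not of the form $\mathbb C\mathbf e_h$, there are linked nodes $h,g$ such that neither coordinate vanishes identically on $Y$. Each of the two coordinates vanishes on at most one line of $Y$. Members on any other line belong to $M_h\cap M_g$. By Assumption 2(iii), the family occupies at most $\tau+3$ lines, so it is not wide. ∎

### G. Proof of Proposition 2

The sets $M_h$ are disjoint, and no hidden nodes are linked. An observed node has at most $d$ observed parents. At most $3d+3$ observed nodes fail to avoid a given set of three. So Assumption 2 holds whenever $\tau\ge d$ and every hidden node has more than $\tau+3d+3$ children. This proves (a).

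For (b), $\mathbf L$ is block diagonal, and its block on $M_h$ has entries $-[K_{hx},K_{hy}]/K_{hh}$. This block has rank two by Lemma 1(d). So the range of $\mathbf L$ contains the vector $([\zeta,K_{hx}])_x$ for every $\zeta\in\mathbb C$.

Every entry of a unit vector in this range has modulus at most $inc(\mathbf L)$. A nonzero vector in the range therefore has at least $inc(\mathbf L)^{-2}>144d^2$ nonzero entries.

For $\zeta=1$, the support is the set of neighbors of $h$. For $\zeta=\bar A_{hh}$, the vector is nonzero at the children and zero at the strict parents. If $h$ has $m$ children, it has at most $dm$ spouses. Hence $(d+1)m>144d^2$, and so $m>72d$. The stated range of $\tau$ follows from the first paragraph. ∎

### H. Proof of Theorem 2

Suppose that two graphs give $\mathbf C=\psi(\phi_1(\mathbf A))$ and $\mathbf C=\psi(\phi_2(\mathbf A))$, with the same map $\psi$. Suppose also that $\phi_1,\phi_2$ are smooth and that their images contain a common open set. By Sard's theorem, that set contains a regular value of both maps. Near a preimage of this value, each map is a projection in suitable coordinates.

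A rule that is almost always correct for either graph must then return that graph's topology at $\psi(\omega)$ for almost every $\omega$ near the regular value. This cannot hold for both graphs. It therefore suffices to exhibit such maps.

Each matrix $\mathbf A$ below comes from a dynamical model. Take $\mathbf H_{ki}=A_{ki}F_k$, where $F_k$ is a real two-tap filter with $F_k(z)=-1/A_{kk}$, and take white noise of variance $|A_{kk}|^{-2}$. For a single hidden node $h$, write $\nu=K_{hh}^{1/2}$ and $v_x=K_{hx}/\nu$. Then $L_{xy}=-[v_x,v_y]$.

**(a)** The first graph is a hidden node with three observed children and no other edges. The numbers $v_x=A_{xh}A_{xx}/\nu$ are arbitrary nonzero complex numbers. Every $3\times3$ skew symmetric matrix with nonzero off-diagonal entries occurs: take $v_1=1$ and $v_2=-jC_{12}$, and solve two linear equations for $v_3$.

The second graph has no hidden node, and has edges $1\to2$, $1\to3$, $2\to3$. Here $C_{xy}=A_{yx}\Im\{A_{yy}\}$ for $x<y$. This gives every skew symmetric matrix that is positive above the diagonal.

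**(b)** The observed nodes are $a$ and two disjoint sets $X,Y$ of size $\tau$. In the first graph, the children of $h$ are $a$ and the nodes of $X$, and every node of $Y$ is a parent of both $h$ and $a$. The second graph exchanges $X$ and $Y$.

Both graphs are acyclic, and $h$ has no strict parent or strict spouse. The node $a$ has $\tau$ mixed parents. Any three observed nodes are avoided by at least $\tau-2$ children.

In the first graph, $\nu v_y=\bar A_{hh}A_{hy}+A_{ah}A_{ay}$ for $y\in Y$. Let $\delta$ be the real multiple of $\bar A_{hh}$ with

$$\Im\{\delta\}=-(\nu^2/A_{ah}^2)\,\Im\{v_a\}.$$

Then $S_{ya}=A_{ay}\Im\{A_{aa}\}=-[v_y,\delta]$. With $(p,q)=(v_a,v_a+\delta)$, we obtain

$$C_{xy}=-[v_x,v_y]\ \ (x,y\in X\cup Y),\qquad C_{xa}=-[v_x,p]\ \ (x\in X),\qquad C_{ya}=-[v_y,q]\ \ (y\in Y).$$

The second graph gives the same formulas, with $(q,p)=(v_a,v_a+\delta)$.

Both graphs attain every point near $p=j$, $q=-j$, $v_x=1+j$ for all $x\in X\cup Y$. To see this, take $\nu=1$ and $A_{ah}^2=-\Im\{v_a\}/\Im\{\delta\}$, which is near $1/2$. Let $\bar A_{hh}$ be the real multiple of $\delta$ of modulus $1/2$ in the upper half-plane. Choose the other edge entries in column $h$ so that this column has norm one. The values $v_x$ then determine the diagonal entries of the children, and positive edge entries for the parents.

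**(c)** In both graphs, $h$ has children $1,\dots,m$ with $m\ge4$, and there are two more observed nodes $s_1,s_2$. The first graph has edges $s_i\to i$, and the second has edges $i\to s_i\to h$, for $i=1,2$. Both satisfy Assumption 2 with $\tau=0$, and both satisfy Assumption 3(i).

Multiply all the $v_x$ by one unimodular factor so that $v_{s_1},v_{s_2}>0$. In both graphs, $\mathbf C$ is the same function of these $v_x$ and the two entries $S_{s_ii}$.

In the first graph, $S_{s_ii}=(\nu^2/A_{ih}^2)[v_{s_i},v_i]$. So every point with all $v_x\neq0$ and $S_{s_ii}/[v_{s_i},v_i]>2$ is attained.

In the second graph, $S_{s_ii}=-A_{s_ii}\Im\{A_{s_is_i}\}$ takes any nonzero value, independently of the $v_x$. So the same points are attained. Taking the real part of each $A_{s_is_i}$ large makes the loop gains small, and the model is then well posed. ∎

## References

[1] M. S. Veedu, H. Doddi and M. V. Salapaka, "Topology learning of linear dynamical systems with latent nodes using matrix decomposition," arXiv:1912.07152.

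[2] D. Materassi and M. V. Salapaka, "On the problem of reconstructing an unknown topology via locality properties of the Wiener filter," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[3] S. Talukdar, D. Deka, H. Doddi, D. Materassi, M. Chertkov and M. V. Salapaka, "Physics informed topology learning in networks of linear dynamical systems," *Automatica*, vol. 112, 2020.

[4] S. Talukdar, D. Deka, M. Chertkov and M. V. Salapaka, "Topology learning of radial dynamical systems with latent nodes," arXiv:1803.02793.

[5] H. Doddi, D. Deka and M. V. Salapaka, "Topology learning of unknown networked linear dynamical system excited by cyclostationary inputs," arXiv:2009.12667.

[6] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optimization*, vol. 21, 2011.

[7] M. Zorzi and R. Sepulchre, "AR identification of latent-variable graphical models," *IEEE Trans. Automatic Control*, vol. 61, 2016.

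[8] M. S. Veedu and M. V. Salapaka, "Topology identification under spatially correlated noise," *Automatica*, vol. 156, 2023.

[9] D. Hsu, S. M. Kakade and T. Zhang, "Robust matrix decomposition with outliers," arXiv:1011.1518.

[10] R. Silva, R. Scheines, C. Glymour and P. Spirtes, "Learning the structure of linear latent variable models," *J. Machine Learning Research*, vol. 7, 2006.

[11] P. Spirtes, "Calculation of entailed rank constraints in partially non-linear and cyclic models," arXiv:1309.7004.

[12] X. Dong et al., "A versatile causal discovery framework to allow causally-related hidden variables," arXiv:2312.11001.

[13] A. Anandkumar and R. Valluvan, "Learning loopy graphical models with latent variables: Efficient methods and guarantees," *Annals of Statistics*, vol. 41, 2013.

[14] H. Dai, I. Albrecht, P. Spirtes and K. Zhang, "Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning," arXiv:2603.04780.
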